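\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Settle or Spin: Depth and the Convergence of\\ Feedback Alignment for Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback alignment trains a neural network by sending errors backwards through fixed matrices instead of the transposed weights. It is not a gradient method, and even for linear networks its weights are known to converge only in special cases. The general question goes back to Baldi, Sadowski and Lu (2018). We show that the answer depends on depth. With one hidden layer, the hidden weights converge in continuous time for all widths, data, feedback matrices and initializations. The output weights converge too, under a rank condition on the feedback. With two or more hidden layers, convergence fails. For whitened data with at least two inputs and two outputs, every target and every injective feedback, a network of modest width has an initialization from which the excess loss decays as $t^{-2}$ while the weights rotate forever. The positive result comes from identifying limit points with invariant subspaces of a matrix that is self-adjoint for an indefinite form, and showing that slow learning forces such a subspace to be unique.
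\end{abstract}

\section{Introduction}

Backpropagation needs each layer to know the weights of the layers above it, which is a main objection to it as a model of learning in the brain. Feedback alignment (FA) \cite{lillicrap} and its direct variant \cite{nokland} replace these weights in the backward pass by fixed random matrices, and networks trained in this way often still learn.

Linear networks are the standard model in which to explain this. Under gradient flow, their weights converge from every initialization and at every depth, provided that the input covariance is invertible \cite{bah,chitour}. Baldi, Sadowski and Lu \cite{baldi} studied the corresponding statement for FA and proved it for several architectures. The general case remained open, even with one hidden layer. The difficulty is that fixed points come in continuous families, so a trajectory can have vanishing error and vanishing speed and still not converge. For gradient flow the \L ojasiewicz inequality excludes this, but FA does not follow the gradient of the loss.

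In this paper we show that such endless drift of the hidden weights is impossible with one hidden layer and possible with two. Our contributions are:
\begin{itemize}
\item {\bf\emph{Convergence with one hidden layer:}} The hidden weights converge, with no assumption on the widths, data, feedback or initialization. All weights converge under a rank condition on the feedback, which cannot simply be dropped (Thm.~\ref{thm:shallow}).
\item {\bf\emph{Rotation with two or more:}} At every larger depth we construct bounded trajectories that reach the optimal loss and wind infinitely often around a circle of minimizers. The construction works for every target and every injective feedback (Thm.~\ref{thm:deep}). Thus the general convergence statement is false.
\item {\bf\emph{Minimality:}} The smallest counterexample has three $2\times2$ weight matrices. Removing either a layer or an output restores convergence (Thms.~\ref{thm:shallow} and \ref{thm:scalar}).
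\end{itemize}

{\bf Notation.} $\norm{\cdot}$ is the Euclidean or Frobenius norm. A scalar added to a matrix stands for that multiple of the identity. For a real symmetric bilinear form, $n_+$ is the largest dimension of a subspace on which it is positive definite. A subspace is \emph{isotropic} if the form vanishes on it. We write $f\asymp g$ if $f/g$ lies between two positive constants for large $t$. The constants $c,K>0$ may change from line to line. A smooth function on $[0,\infty)$ is \emph{negligible} if it is $O(e^{-ct})$ for some $c>0$ and each of its derivatives is bounded.

\section{Problem Setting}

{\bf Input data.} The pair $(x,y)\in\R^d\times\R^o$ has finite second moments, and $\Sigma=\mathbb E[xx^\top]$. We take $\Sigma\succ0$. This loses nothing, since the first layer is never updated on $\ker\Sigma$ and its values there do not affect training. The \emph{target} is the least-squares matrix $\Phi=\mathbb E[yx^\top]\Sigma^{-1}$.

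{\bf Network architecture.} A linear network of depth $L\ge2$ has weights $W_i\in\R^{h_i\times h_{i-1}}$, with $h_0=d$ and $h_L=o$. We put $W_{j:i}=W_j\cdots W_i$, empty products being the identity. The residual is $R=\Phi-W_{L:1}$ and the excess square loss is $\frac12\norm{R\Sigma^{1/2}}^2$.

{\bf Training.} Fix feedback matrices $B_i\in\R^{h_i\times o}$, with $B_L=I$. As in \cite{lillicrap,baldi,girotti}, we study the continuous-time dynamics
\begin{equation}
\dot W_i=B_i\,R\,\Sigma\,W_{i-1:1}^\top,\qquad i=1,\dots,L. \tag{FA}\label{eq:fa}
\end{equation}
In the original algorithm $B_i$ is a product of layerwise feedback matrices, and in the direct variant it is chosen freely. Our results cover both. Gradient flow would have $W_{L:i+1}^\top$ in place of $B_i$.

{\bf Known results.} Convergence to a fixed point is known for chains of single units and for autoencoders with decorrelated data \cite{baldi}. It is also known when the feedback and initialization are diagonal in the singular bases of the data, so that \eqref{eq:fa} splits into scalar systems \cite{girotti}. For a general network with one hidden layer, \cite{baldi} obtains global existence and asymptotic stationarity, but convergence of the weights themselves only in special cases.

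{\bf Our objective.} We address the question that these results leave:
\begin{quote}
\emph{(Q.1): Do the weights of a linear network trained by \eqref{eq:fa} converge to a fixed point from every initialization?}
\end{quote}

\section{Canonical Parameterization for One Hidden Layer}\label{sec:can}

{\bf Motivation.} Let $L=2$ and $B=B_1$. The matrices $W=W_1$ and $A=BW_2$ obey a closed system: with $\Psi=B\Phi$ and $E=\Psi-AW$, we have $\dot W=E\Sigma$ and $\dot A=E\Sigma W^\top$. They are bounded, because
\begin{equation}\label{eq:bounded}
\frac{d}{dt}\,\frac12\big(\norm{A-I}^2+\norm{W-\Psi}^2\big)
=\big\langle (A-I)W+W-\Psi,\;E\Sigma\big\rangle=-\norm{E\Sigma^{1/2}}^2 .
\end{equation}
Our proof removes rows of this system one at a time, so we use a slightly larger class of systems that is closed under this operation.

{\bf Parameterization.} A \emph{canonical trajectory of size $n$} is a bounded solution $(A,W):[0,\infty)\to\R^{n\times n}\times\R^{n\times d}$ of
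\begin{equation}
\dot W=E\Sigma,\qquad \dot A=E\Sigma W^\top,\qquad E=\hat E+\rho,\qquad \hat E=\Psi-AW-WG. \tag{Can}\label{eq:can}
\end{equation}
Here $\Psi\in\R^{n\times d}$ and the symmetric matrix $G\in\R^{d\times d}$ are constant, and $\rho$ is negligible. All derivatives of such a trajectory are bounded. With $S=W^\top W+G$, differentiation gives
\begin{equation}\label{eq:Edot}
\tfrac{d}{dt}\hat E=-A\dot W-\dot WS=-AE\Sigma-E\Sigma S .
\end{equation}
We use two symmetric matrices, the second of which we call the \emph{energy}:
\[
C=A+A^\top-WW^\top,\qquad \En=AA^\top+WGW^\top-\Psi W^\top-W\Psi^\top .
\]
The conservation of $C$ is known from \cite{lillicrap,baldi}.

\begin{lemma}[Conservation and energy decay]\label{lem:energy}
Along a canonical trajectory, $C$ is constant, $E$ is square integrable, $E\to0$, and $\En$ has a limit $\En_\infty$. Moreover,
\begin{equation}\label{eq:tail}
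D(t):=\En(t)-\En_\infty=T(t)+O(e^{-ct}),\qquad T(t):=2\int_t^\infty E\Sigma E^\top ds\succeq0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\dot A=\dot WW^\top$, we have $\dot C=0$ and $\dot\En=-\dot W\hat E^\top-\hat E\dot W^\top=-2E\Sigma E^\top+O(e^{-ct})$. As $\En$ is bounded, $E$ is square integrable, and \eqref{eq:tail} follows. As $\dot E$ is bounded, $E\to0$.
\end{proof}

\subsection{Limit Points as Invariant Subspaces}

Let $\Omega$ be the set of limit points of a canonical trajectory. It is nonempty, compact and connected, and $\hat E=0$ and $D=0$ on it. Define
\[
Z=\begin{bmatrix}I&A&W\end{bmatrix},\quad
J=\begin{bmatrix}-C&I&0\\ I&0&0\\0&0&-I\end{bmatrix},\quad
Q=\begin{bmatrix}-\En_\infty&0&-\Psi\\0&I&0\\-\Psi^\top&0&G\end{bmatrix},\quad
\Lambda=QJ^{-1}.
\]
The last three matrices are constant. They act from the right on row vectors in $\R^{2n+d}$. The form $[\xi,\eta]=\xi J\eta^\top$ is nondegenerate with $n_+=n$, and $\Lambda$ is self-adjoint for it.

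\begin{lemma}[Structure of the limit points]\label{lem:limit}
At all times,
\begin{equation}\label{eq:ident}
ZJZ^\top=0,\qquad ZQZ^\top=D,\qquad ZQ-AZJ=\begin{bmatrix}D+\hat EW^\top&0&-\hat E\end{bmatrix}.
\end{equation}
At each point of $\Omega$, the row space of $Z$ is isotropic, $Z\Lambda=AZ$, and every eigenvalue of $A$ or of $-S$ is an eigenvalue of $\Lambda$. The characteristic polynomial of $A$ is constant on $\Omega$.
\end{lemma}
\begin{proof}
The identities follow from
\[
ZJ=\begin{bmatrix}WW^\top-A^\top&I&-W\end{bmatrix},\qquad
ZQ=\begin{bmatrix}-\En_\infty-W\Psi^\top&A&WG-\Psi\end{bmatrix}.
\]
On $\Omega$ they give $Z\Lambda=AZ$. Let $Y=\begin{bmatrix}0&W^\top&I\end{bmatrix}$. Using $\Psi=AW+WG$ we get $YQ=W^\top ZJ-SYJ$, that is, $Y\Lambda=W^\top Z-SY$. The rows of $Z$ and $Y$ are linearly independent, which proves the claim about eigenvalues. The last claim follows because $\Omega$ is connected.
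\end{proof}

These constraints do not by themselves isolate a limit point. For instance, if $n=1$, $\Psi=0$ and $G=0$, all points with $A=0$ and $\norm W=1$ are fixed, and they share the same $C$ and $\En$. The additional information that we need is the sign of $T$ in \eqref{eq:tail}.

\section{Learning Dynamics}

Our first main result answers (Q.1) for one hidden layer.

\begin{theorem}[Convergence with one hidden layer]\label{thm:shallow}
Let $L=2$. For all widths, data, feedback $B=B_1$ and initializations, the solution of \eqref{eq:fa} exists for all $t\ge0$, and
\begin{enumerate}[label={\upshape(\roman*)},nosep]
\item $W_1(t)$ and $BW_2(t)$ converge as $t\to\infty$;
\item if $\rank B=o$ or $\rank(B\Phi)=h_1$, then $(W_1(t),W_2(t))$ converges to a fixed point. When $\rank B=o$, this point is a global minimizer of the loss.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
If a left eigenvector of $A$ settles exponentially fast, together with its error, we remove it and induct on the size. Otherwise we show that, along the real part of the spectrum of $A$, the remaining energy $T$ is positive and at suitable times much larger than $EE^\top$. By \eqref{eq:ident}, the form $Q-\mu J$ then has many positive directions at each real eigenvalue $\mu$. This leaves only one possible invariant isotropic subspace there. The non-real part of the spectrum is handled by integration by parts. The full proof is in \S\ref{app:shallow} and \S\ref{app:lemmas}.
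\end{proof}

\begin{remark}\label{rem:rank}
For Gaussian $B$, the condition in (ii) holds almost surely unless $\rank\Phi<h_1<o$. Some condition is needed. Take $d=h_1=1$, $\Sigma=1$, $B=(1,0)$ and $\Phi=(0,1)^\top$. Then $W_1=(1+t)^{-1/2}$ and $W_2=\big(\frac12(1+t)^{-1},\,\frac23(1+t)^{1/2}\big)^\top$ solve \eqref{eq:fa}, and $W_2$ is unbounded.
\end{remark}

\subsection{Dynamics with More Hidden Layers}

With one more layer, convergence fails even if no error is lost in the feedback and the network has no bottleneck.

\begin{theorem}[Endless rotation]\label{thm:deep}
Let $L\ge3$, $d,o\ge2$ and $\Sigma=I$, and let all hidden widths be at least $d+o$. For every target $\Phi$ and all feedback matrices $B_1,\dots,B_{L-1}$ of rank $o$, there is an initialization from which
\begin{enumerate}[label={\upshape(\roman*)},nosep]
\item the weights stay bounded and the excess loss is $\asymp t^{-2}$;
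\item the limit points of $W_1(t)$ form a circle of positive radius, around which $W_1$ has turned through an angle $\asymp\log t$ by time $t$.
\end{enumerate}
For $\Phi=0$, hidden widths at least $o$ are enough.
\end{theorem}
\begin{proof}[Proof sketch]
We reduce to a $2\times2$ matrix $X$ with $\dot X=-MX$, where $M$ is computed by the upper layers. Near a point where $X$ has rank one and $M$ is nilpotent, $X$ rotates at a speed comparable to $\sqrt\Delta$, where $\Delta=(\det X)^2$. With $m=\tr M$ we have $\dot\Delta=-2m\Delta$. The third layer can be chosen so that $\dot m\approx-\Delta/2$. A shooting argument then gives a trajectory on which $m$ and $\sqrt\Delta$ both decay like $1/t$, which is not integrable. The full proof is in \S\ref{app:deep}.
\end{proof}

The second output in Thm.~\ref{thm:deep} is necessary.

\begin{theorem}[One output]\label{thm:scalar}
Let $o=1$ and $B_i\ne0$ for all $i$. For all depths, widths, data and initializations, the weights converge to a global minimizer.
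\end{theorem}
\begin{proof}
See \S\ref{app:scalar}.
\end{proof}

{\bf Key insights.} For injective feedback, the answer to (Q.1) is yes at depth two and no at every larger depth. In a deep network, convergence of the predictor therefore does not imply convergence of the hidden representation. The latter can keep changing by a fixed amount at arbitrarily late times, with no noise and no change in the data. Gradient flow on the same network and data cannot behave in this way \cite{bah}.

\section{Related Works}

The relevant literature has two parts. (i) {\bf Theory of feedback alignment:} Lillicrap et al.\ \cite{lillicrap} show that the error vanishes for one linear hidden layer and zero initialization. The closest work is \cite{baldi}, whose convergence problem we address. Girotti et al.\ \cite{girotti} give rates at any depth in the decoupled setting. Garg and Vempala \cite{garg} characterize the fixed points for low-rank factorization, and show that the update vanishes for a variant in which the output layer is optimized exactly. Conservation laws for deep networks appear in \cite{robertson,boeshertz}. For nonlinear networks, \cite{song} proves convergence in a wide two-layer regime and \cite{refinetti} describes the phases of alignment. Our results concern the limit of the weights when the coordinates remain coupled, where the fixed points are not isolated and the Jacobian can be degenerate.
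(ii) {\bf Convergence of flows:} For linear networks under gradient flow, conserved quantities give boundedness and the \L ojasiewicz inequality gives convergence \cite{absil,bah,chitour}. We use this route for Thm.~\ref{thm:scalar} only. Gradient flows constrained to a non-integrable distribution, such as $dA=dW\,W^\top$, are known not to converge in general \cite{dinh}. The use of invariant subspaces in \S\ref{sec:can} comes from the theory of Riccati equations, and Lemma~\ref{lem:rigid} is a version of the uniqueness of invariant maximal semidefinite subspaces under a sign condition \cite{ran,glr}. What is new is that slow learning enforces this condition. The planar system behind Thm.~\ref{thm:deep} is a standard one in bifurcation without parameters \cite{liebscher}.

\section{Conclusion}

We have shown that the hidden weights of a linear network trained by feedback alignment always converge with one hidden layer, and can rotate forever with two or more. Two limits of scope remain. The initializations in Thm.~\ref{thm:deep} are special, and we do not know whether deep networks converge from almost every initialization. Also, for one hidden layer with $\rank\Phi<h_1<o$, we prove convergence of $W_1$ and $BW_2$ but not of the remaining output weights.

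\appendix

\section{One hidden layer and proof of Thm.~\ref{thm:shallow}}\label{app:shallow}

In this section and the next, vectors are rows, and we fix a canonical trajectory of size $n\ge1$. A \emph{fast row} is a constant unit vector $v\in\R^n$ such that, for some $\mu\in\R$ and $c>0$,
\[
\norm{v(A(t)-\mu)}+\norm{vE(t)}=O(e^{-ct}).
\]

Let $\mu$ be a real eigenvalue of $A$ on $\Omega$, with algebraic multiplicity $p$. For $(A,W)$ near $\Omega$, let $\cV_\mu(A)\subset\R^n$ be the invariant subspace of $v\mapsto vA$ belonging to the $p$ eigenvalues near $\mu$. It has dimension $p$ and is continuous in $A$. Let $\cR_\mu$ be the generalized eigenspace of $\Lambda$ at $\mu$. By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:piece}
\text{on $\Omega$, the space $\cV_\mu(A)Z\subset\cR_\mu$ is $p$-dimensional, isotropic and $\Lambda$-invariant.}
\end{equation}
Similarly, near $\Omega$, let $P(A)$ be the real spectral projector of $A$ for the eigenvalues near those that are non-real on $\Omega$.

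\subsection{Technical lemmas}

The first lemma is the induction step.

\begin{lemma}[Removing a fast row]\label{lem:peel}
If there is a fast row, and all canonical trajectories of size $n-1$ converge, then $(A,W)$ converges.
\end{lemma}

The next two describe trajectories without a fast row.

\begin{lemma}[Slow energy decay]\label{lem:slow}
Suppose that there is no fast row, and let $\delta>0$. For all large $t$, every unit vector $v\in\cV_\mu(A(t))$ satisfies $vT(t)v^\top\ge e^{-\delta t}$.
\end{lemma}

\begin{lemma}[Positive directions]\label{lem:inertia}
The form $[\cdot,\cdot]$ is nondegenerate on $\cR_\mu$ and has $n_+=p$ there. If there is no fast row, then $Q-\mu J$ is positive definite on some $p$-dimensional subspace of $\cR_\mu$.
\end{lemma}

These positive directions give uniqueness, by the following fact of linear algebra.

\begin{lemma}[Uniqueness of the isotropic subspace]\label{lem:rigid}
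Let $[\cdot,\cdot]$ be a nondegenerate symmetric form with $n_+=p$ on a finite-dimensional real space, and let $N$ be nilpotent and self-adjoint. Suppose that $\xi\mapsto[\xi N,\xi]$ is positive definite on a $p$-dimensional subspace. Then there is at most one $N$-invariant isotropic subspace of dimension $p$.
\end{lemma}

The last lemma treats the rest of the spectrum.

\begin{lemma}[Non-real eigenvalues]\label{lem:complex}
The row space of $P(A)Z$ is the same at all points of $\Omega$.
\end{lemma}

We prove these lemmas in \S\ref{app:lemmas}.

\subsection{Proof of Thm.~\ref{thm:shallow}}

\begin{proof}
We show by induction on $n$ that every canonical trajectory converges. Size $0$ is trivial. If there is a fast row, Lemma~\ref{lem:peel} applies. Suppose that there is none.

For each real eigenvalue $\mu$, let $N$ be the restriction of $\Lambda-\mu$ to $\cR_\mu$, so that $[\xi N,\xi]=\xi(Q-\mu J)\xi^\top$. By Lemmas~\ref{lem:inertia} and \ref{lem:rigid} and by \eqref{eq:piece}, the space $\cV_\mu(A)Z$ is the same at all points of $\Omega$. By Lemma~\ref{lem:complex}, so is the row space of $P(A)Z$. These spaces add up to the row space of $Z$, which determines $(A,W)$ because the first block of $Z$ is $I$. Hence $\Omega$ is a single point, and the trajectory converges.

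(i) By \eqref{eq:bounded}, $(BW_2,W_1)$ is a canonical trajectory with $G=0$ and $\rho=0$, so it converges. The matrix $W_2$ exists for all times because it solves the linear equation
\begin{equation}\label{eq:W2}
\dot W_2=\Phi\Sigma W_1^\top-W_2\,W_1\Sigma W_1^\top .
\end{equation}

(ii) If $\rank B=o$, convergence of $BW_2$ gives that of $W_2$, and $BR=E\to0$ gives $R\to0$. If $\rank(B\Phi)=h_1$, then $BW_2W_1\to B\Phi$ shows that $\lim W_1$ has rank $h_1$. The coefficients of \eqref{eq:W2} then converge, with $\lim W_1\Sigma W_1^\top\succ0$, so $W_2$ converges. The limit of a solution of an autonomous system is a fixed point.
\end{proof}

\section{Proofs of the lemmas in \S\ref{app:shallow}}\label{app:lemmas}

We use the standard interpolation inequality in the following form. If $g$ and its first $j+1$ derivatives are bounded by $K$ on an interval of length one, then
\begin{equation}\label{eq:interp}
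\sup\norm{g^{(j)}}\le K'\norm{g}_{L^2}^{\beta}
\end{equation}
on that interval, where $K',\beta>0$ depend only on $j$, $K$ and the dimension. In particular, derivatives of negligible functions are negligible.

\subsection{Proof of Lemma~\ref{lem:peel}}
\begin{proof}
For orthogonal $O$, the change $(A,W)\mapsto(OAO^\top,OW)$ preserves the form of \eqref{eq:can}. So we may assume that the fast row is the first coordinate vector. Write
\[
A=\begin{bmatrix}a&r\\ k&\tilde A\end{bmatrix},\qquad W=\begin{bmatrix}w\\ \tilde W\end{bmatrix},
\]
and let $\tilde E,\tilde\Psi,\tilde\rho$ be the last $n-1$ rows of $E,\Psi,\rho$. Then $a-\mu$ and $r$ are negligible. Since $\dot w=vE\Sigma$, so is $w-w_\infty$ for some constant $w_\infty$. Conservation of $C$ gives $k=k_0+\tilde Ww^\top-r^\top$ with $k_0$ constant. Therefore
\begin{align*}
\tilde E&=\tilde\Psi-kw-\tilde A\tilde W-\tilde WG+\tilde\rho\\
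&=(\tilde\Psi-k_0w_\infty)-\tilde A\tilde W-\tilde W(G+w_\infty^\top w_\infty)+\text{negligible}.
\end{align*}
The derivatives of $\tilde W$ and $\tilde A$ are $\tilde E\Sigma$ and $\tilde E\Sigma\tilde W^\top$. So $(\tilde A,\tilde W)$ is a canonical trajectory of size $n-1$, and it converges. The formula for $k$ shows that $k$ converges as well.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
Suppose that $t_k\to\infty$ and that unit vectors $v_k\in\cV_\mu(A(t_k))$ satisfy $v_kT(t_k)v_k^\top<e^{-\delta t_k}$. We construct a fast row.

{\bf (i) An approximate eigenvector at time $t_k$.} Call a sequence of functions on $[t_k,t_k+1]$ \emph{small} if their suprema are $O(e^{-ct_k})$ for some $c>0$. Put $g_j=v_kA^jE$. Each derivative of $g_j$ is bounded uniformly in $k$. By the definition of $T$ and by \eqref{eq:interp}, $g_0$ is small. By \eqref{eq:can} and \eqref{eq:Edot},
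\[
\dot g_j=\sum_{i<j}g_i\Sigma W^\top A^{j-1-i}E-g_{j+1}\Sigma-g_j\Sigma S+v_kA^j\dot\rho .
\]
If $g_0,\dots,g_j$ are small, then $\dot g_j$ is small by \eqref{eq:interp}, and hence so is $g_{j+1}$. Thus $g_0,\dots,g_p$ are small.

Now work at time $t_k$. Let $\lambda_1,\dots,\lambda_p\in\mathbb C$ be the eigenvalues of $A$ near $\mu$, and put $v^{(j)}=v_k\prod_{i\le j}(A-\lambda_i)$. Then $\norm{v^{(0)}}=1$, and $v^{(p)}=0$ by the Cayley--Hamilton theorem on $\cV_\mu(A)$. For some $c_0>0$ and all large $k$, the number $\eta=e^{-c_0t_k}$ satisfies $\norm{v^{(j)}E}\le\eta^p$ for every $j\le p$.

Take the first $j\le p-1$ with $\norm{v^{(j+1)}}<\eta^{j+1}$, so that $\norm{v^{(j)}}\ge\eta^j$. The complex unit vector $u_k=v^{(j)}/\norm{v^{(j)}}$ and the number $\alpha_k=\lambda_{j+1}$ satisfy
\begin{equation}\label{eq:approx}
\norm{u_k(A(t_k)-\alpha_k)}\le e^{-c_0t_k},\qquad \norm{u_kE(t_k)}\le e^{-c_0t_k},\qquad\alpha_k\to\mu .
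\end{equation}

{\bf (ii) A linear system.} By \eqref{eq:can} and \eqref{eq:Edot}, the vector $y_k(t)=\big(u_k(A(t)-\alpha_k),\,u_kE(t)\big)$ solves
\[
\dot y_k=y_kH_k(t)+(0,u_k\dot\rho),\qquad
H_k=\begin{bmatrix}0&-E\Sigma\\ \Sigma W^\top&-\Sigma(\alpha_k+S)\end{bmatrix}.
\]
As $t,k\to\infty$, we have $\dot H_k(t)\to0$, and $H_k(t)$ approaches the compact family
\[
\mathcal H=\left\{\begin{bmatrix}0&0\\ \Sigma W^\top&-\Sigma(\mu+S)\end{bmatrix}:(A,W)\in\Omega\right\}.
\]
By Lemma~\ref{lem:limit}, the eigenvalues of $\mu+S$ on $\Omega$ lie in a fixed finite set. The matrix $\Sigma(\mu+S)$ is similar to $\Sigma^{1/2}(\mu+S)\Sigma^{1/2}$. By the min-max principle, its ordered eigenvalues are those of $\mu+S$ multiplied by factors in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. So for some $\kappa>0$, each eigenvalue of each $H\in\mathcal H$ is either zero or real with modulus at least $\kappa$.

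{\bf (iii) Decay at earlier times.} We use an exponential dichotomy argument (cf.\ \cite{coppel}). Fix $0<\gamma<\min(\kappa,c_0)$ such that $e^{\gamma t}\dot\rho$ is bounded, and put $z_k=e^{\gamma t}y_k$. For $H\in\mathcal H$, the matrix $H+\gamma$ has no eigenvalue on the imaginary axis. Splitting into stable and unstable subspaces and using compactness, we find $\tau>0$ such that
\[
\norm z\le\tfrac14\max_\pm\norm{ze^{\pm\tau(H+\gamma)}}\qquad\text{for all }z\text{ and all }H\in\mathcal H .
\]
For large $t$ and $k$, the function $H_k$ is as close as we wish on $[t-\tau,t+\tau]$ to a single $H\in\mathcal H$. Gronwall's inequality then gives $\norm{z_k(t\pm\tau)-z_k(t)e^{\pm\tau(H+\gamma)}}\le\norm{z_k(t)}+K$. Hence there is $t_*\ge\tau$ such that, for all $t\ge t_*$ and all large $k$,
\begin{equation}\label{eq:three}
\norm{z_k(t)}\le\tfrac12\max_\pm\norm{z_k(t\pm\tau)}+K .
\end{equation}
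The functions $z_k$ are bounded uniformly in $k$ on $[t_*-\tau,t_*]$. By \eqref{eq:approx} and Gronwall's inequality, the same holds on $[t_k,t_k+\tau]$. If the maximum of $\norm{z_k}$ over $[t_*-\tau,t_k+\tau]$ is attained in $[t_*,t_k]$, it is at most $2K$ by \eqref{eq:three}. In all cases $\norm{y_k(t)}\le Ke^{-\gamma t}$ on $[t_*,t_k]$, with $K$ independent of $k$.

Let $u$ be a limit point of $(u_k)$. Then $u(A(t)-\mu)$ and $uE(t)$ are $O(e^{-\gamma t})$. The real or the imaginary part of $u$ is nonzero, and after normalization it is a fast row. This is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inertia}}
\begin{proof}
Put $Q_\mu=Q-\mu J$. Let $\cR'$ be the real invariant subspace of $\Lambda$ belonging to all eigenvalues other than $\mu$. Since $\Lambda$ is self-adjoint, the decomposition $\R^{2n+d}=\cR_\mu\oplus\cR'$ is orthogonal for both $J$ and $Q_\mu$. In particular, $J$ is nondegenerate on each summand.

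At a point of $\Omega$, the row space of $Z$ splits into isotropic subspaces of $\cR_\mu$ and $\cR'$, of dimensions $p$ and $n-p$. So $n_+(J|_{\cR_\mu})\ge p$ and $n_+(J|_{\cR'})\ge n-p$. Since $n_+(J)=n$, both are equalities. This proves the first claim.

Now assume that there is no fast row. Fix $\cW\subset\cR'$ of dimension $n_+(Q_\mu|_{\cR'})$ and $b>0$ such that $wQ_\mu w^\top\ge2b\norm w^2$ on $\cW$. Since $n_+$ is additive over orthogonal sums, it suffices to prove
\begin{equation}\label{eq:goal}
n_+(Q_\mu)\ge p+\dim\cW .
\end{equation}

{\bf (i) Times at which $T$ dominates the error.} Let $\delta>0$ be smaller than the decay rates of $\rho$ and $D-T$. Put $T_\delta=T+e^{-\delta t}I$. Then
\[
\log\det T_\delta\ge-n\delta t,\qquad
\tfrac d{dt}\log\det T_\delta\le-2\tr\big(T_\delta^{-1}E\Sigma E^\top\big).
\]
Hence the last trace is at most $n\delta$ along some sequence $t_k\to\infty$. At these times,
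\begin{equation}\label{eq:dom}
E\Sigma E^\top\preceq n\delta\,(T+e^{-\delta t_k}I).
\end{equation}
Pass to a subsequence along which $(A,W)$ converges.

{\bf (ii) A positive subspace.} The spaces $\cP_k=\cV_\mu(A(t_k))Z(t_k)$ converge to a subspace of $\cR_\mu$. Their $J$-orthogonal complements $\cP_k^\perp$ therefore converge to a space containing $\cR'$. Choose subspaces $\cW_k\subset\cP_k^\perp$ that converge to $\cW$. For large $k$, we have $wQ_\mu w^\top\ge b\norm w^2$ on $\cW_k$.

At time $t_k$, take a unit vector $v\in\cV_\mu(A)$ and any $w\in\cW_k$. Put $\xi=vZ$ and $\sigma=vTv^\top$. By Lemma~\ref{lem:slow}, $\sigma\ge e^{-\delta t_k}$, so $\rho$ and $D-T$ are $o(\sigma)$. Also $\norm{vT}^2\le\norm T\sigma=o(\sigma)$. With \eqref{eq:ident} and \eqref{eq:dom}, this gives
\[
\xi Q_\mu\xi^\top=vDv^\top=(1+o(1))\sigma,\qquad
\norm{vD}^2=o(\sigma),\qquad\norm{v\hat E}^2\le K\delta\sigma .
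\]
These estimates are uniform in $v$ for large $k$, and $K$ does not depend on $\delta$. Again by \eqref{eq:ident},
\[
\xi Q_\mu w^\top=[v(A-\mu)Z,\,w]+v\begin{bmatrix}D+\hat EW^\top&0&-\hat E\end{bmatrix}w^\top .
\]
The first term vanishes, because $v(A-\mu)Z\in\cP_k$. So, for large $k$,
\[
(\xi+w)Q_\mu(\xi+w)^\top\ge\tfrac12\sigma-K\sqrt{\delta\sigma}\,\norm w+b\norm w^2,
\]
with $K$ still independent of $\delta$. If $\delta<2b/K^2$, the right side is positive for every $w$. Hence $\cP_k\cap\cW_k=\{0\}$ and $Q_\mu$ is positive definite on $\cP_k\oplus\cW_k$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
Let $\cU$ be the given $p$-dimensional subspace.

{\bf (i) Isotropic vectors of $\ker N$ are mutually orthogonal.} For $s>0$, the form $q_s(\xi)=[\xi(N+s),\xi]$ is nondegenerate, so its signature does not depend on $s$. Letting $s\to\infty$ gives $n_+(q_s)=p$. Suppose that some $\xi\in\ker N$ has $[\xi,\xi]>0$. Then $\xi\notin\cU$, and for $u\in\cU$ and $a\in\R$,
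\[
q_s(u+a\xi)=[uN,u]+s[u,u]+2sa[u,\xi]+sa^2[\xi,\xi]\ge(c-Ks)\norm u^2+\tfrac12sa^2[\xi,\xi].
\]
For small $s$ this gives $n_+(q_s)\ge p+1$, a contradiction. So the form is negative semidefinite on $\ker N$, and the claim follows from the Cauchy--Schwarz inequality.

{\bf (ii) Quotients.} Let $\eta\in\ker N$ be isotropic and nonzero. The form and $N$ descend to $\eta^\perp/\R\eta$, where the form is nondegenerate with $n_+=p-1$. The space $\cU\cap\eta^\perp$ has dimension at least $p-1$ and does not contain $\eta$. So the quotient satisfies the hypotheses of the lemma with $p-1$ in place of $p$.

{\bf (iii) Every invariant isotropic $p$-dimensional subspace $\cP$ contains every isotropic $\xi\in\ker N$.} We induct on $p$. If $p=0$, the form is negative definite and $\xi=0$. Otherwise, choose a nonzero $\eta\in\cP\cap\ker N$. Then $\cP\subset\eta^\perp$, and $\xi\in\eta^\perp$ by (i). The induction hypothesis in $\eta^\perp/\R\eta$ gives $\xi\in\cP+\R\eta=\cP$.

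{\bf (iv) Uniqueness.} We induct on $p$ again, the case $p=0$ being trivial. Given two such subspaces $\cP$ and $\cP'$, choose a nonzero $\eta\in\cP'\cap\ker N$. By (iii), $\eta\in\cP$. By induction, the images of $\cP$ and $\cP'$ in $\eta^\perp/\R\eta$ coincide. Hence $\cP=\cP'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complex}}
\begin{proof}
Let $\Pi(A,W)$ be the orthogonal projector onto the row space of $P(A)Z$. It is a smooth function near $\Omega$. Fix $(A,W)$ near $\Omega$, write $P=P(A)$, and let $U\in\R^{n\times d}$ satisfy $PU=0$.

Along the line $(A+sUW^\top,W+sU)$, the product of the fixed matrix $P$ with $Z$ does not change. Also $P(A+sUW^\top)=PA=AP$, so the row space of $P$ remains invariant and keeps its eigenvalues. For small $s$ it is therefore the row space of the spectral projector of $A+sUW^\top$. Thus the derivative of $\Pi$ in the direction $(UW^\top,U)$ is zero.

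It follows that, along the trajectory, $\dot\Pi$ is a linear function of $P\dot W$. By \eqref{eq:Edot},
\[
A(P\dot W)+(P\dot W)S=-P\,\tfrac d{dt}\hat E .
\]
On $\{U:PU=U\}$, each eigenvalue of $U\mapsto AU+US$ is the sum of a non-real eigenvalue of $A$ and a real eigenvalue of $S$. So this operator is invertible. For large $t$ we can therefore write $\dot\Pi=F(A,W)\big[\frac d{dt}\hat E\big]$, where the linear map $F$ depends smoothly on $(A,W)$ near $\Omega$. Then
\[
\tfrac d{dt}\big(\Pi-F[\hat E]\big)=-\dot F[\hat E]=O\big(\norm E\,\norm{\hat E}\big),
\]
which is integrable by Lemma~\ref{lem:energy}. Since $\hat E\to0$, the projector $\Pi$ converges.
\end{proof}

\section{More hidden layers and proof of Thm.~\ref{thm:deep}}\label{app:deep}

In this section vectors are columns, and $e_1,e_2$ is the standard basis of $\R^2$.

\subsection{Reduction to $2\times2$ matrices}

For $i<L$, put $\Gamma_i=B_i^\top B_i$ and $B_i^+=\Gamma_i^{-1}B_i^\top$. Choose $O_i\in\R^{h_i\times d}$ with $O_i^\top O_i=I$ and $O_i^\top B_i=0$, which is possible because $h_i\ge d+o$. For a constant $\epsilon>0$ and variables $X\in\R^{o\times d}$ and $U_2,\dots,U_L\in\R^{o\times o}$, set
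\begin{align*}
W_1&=B_1X+\epsilon O_1,\\
W_i&=B_i\big(U_iB_{i-1}^++\epsilon^{i-1}XO_{i-1}^\top\big)+\epsilon O_iO_{i-1}^\top\qquad(1<i<L),\\
W_L&=U_LB_{L-1}^++\big(\epsilon^{L-1}X+\epsilon^{1-L}\Phi\big)O_{L-1}^\top .
\end{align*}
If $\Phi=0$, we may instead take $\epsilon=0$ and omit all terms containing an $O_i$. This requires only $h_i\ge o$.

Define $M_1=I$ and $M_i=U_iM_{i-1}+\epsilon^{2i-2}I$, and write $M=M_L$. By induction, $W_{i:1}=B_iM_iX+\epsilon^iO_i$ for $i<L$, and $R=-MX$. Since $B_i^\top=\Gamma_iB_i^+$, these weights solve \eqref{eq:fa} whenever
\begin{equation}\label{eq:red}
\dot X=-MX,\qquad\dot U_i=-MXX^\top M_{i-1}^\top\Gamma_{i-1}\qquad(2\le i\le L).
\end{equation}
For invertible $H$, this system is preserved by the substitution $X\mapsto HX$, $U_i\mapsto HU_iH^{-1}$, $\Gamma_i\mapsto H^{-\top}\Gamma_iH^{-1}$. Taking $H=\Gamma_1^{1/2}$, we may assume that $\Gamma_1=I$.

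Now let $X$ vanish outside its upper left $2\times2$ block, and let each $U_i$ vanish outside its first two rows. The system \eqref{eq:red} preserves this pattern. The upper left blocks again solve \eqref{eq:red}, with each $\Gamma_i$ replaced by its upper left block. As long as these blocks are bounded, the other entries of $U_i$ have derivative $O(\norm{MXX^\top})$. So it suffices to prove the following lemma.

\begin{lemma}[A rotating solution]\label{lem:spin}
Let $d=o=2$, $L\ge3$ and $\Gamma_1=I$. For all small $\epsilon\ge0$, the system \eqref{eq:red} has a bounded solution with $\norm{MX}\asymp t^{-1}$, $\norm{MXX^\top}=O(t^{-2})$ and
\[
X(t)=x_\infty\,\big(\cos\theta(t),\ \sin\theta(t)\big)+o(1),\qquad x_\infty\in\R^2\setminus\{0\},\qquad-\dot\theta\asymp t^{-1}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:spin}}
\begin{proof}
{\bf (i) Separating the angle.} The equation $\dot X=-MX$ preserves the condition $\det X>0$. For such $X$, write
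\[
X=\begin{bmatrix}x_1&0\\x_2&y\end{bmatrix}
\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad x_1,y>0 .
\]
Put $x=(x_1,x_2)^\top$, $f=Mx$, $m=\tr M$ and $\Delta=(\det X)^2=x_1^2y^2$. Substituting in $\dot X=-MX$, and writing $M_{12}=e_1^\top Me_2$, we obtain
\begin{equation}\label{eq:polar}
\dot\theta=-\frac{M_{12}\sqrt\Delta}{x_1^2},\qquad
\dot x=-f-\frac{M_{12}\Delta}{x_1^3}\,e_2,\qquad\dot\Delta=-2m\Delta .
\end{equation}
We also have
\begin{equation}\label{eq:MP}
MXX^\top=fx^\top+\frac{\Delta}{x_1^2}\,Me_2e_2^\top .
\end{equation}
Let $s=(x,U_2,\dots,U_L,\epsilon)$. By \eqref{eq:red}--\eqref{eq:MP}, $\dot s$ is a linear function of $(f,\Delta)$ whose coefficients are smooth in $s$. Since $f$ and $m$ are polynomials in $s$, the same is true of $\dot f$ and $\dot m$.

{\bf (ii) The base point.} Let $s_*$ be given by $x=e_1$, $\epsilon=0$ and
\[
U_2=\frac13\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad
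U_3=V:=\begin{bmatrix}2&-1\\2&2\end{bmatrix},\qquad U_4=\dots=U_L=I .
\]
There $M=e_1e_2^\top$ and $m=0$. We evaluate the coefficients from (i) at $s_*$, keeping $f$ and $\Delta$ as variables. In general,
\[
\dot M=-\sum_{i=2}^LU_{L:i+1}\,MXX^\top\,M_{i-1}^\top\Gamma_{i-1}M_{i-1}.
\]
At $s_*$, \eqref{eq:MP} reads $fe_1^\top+\Delta e_1e_2^\top$. For $i\ge3$ we have $U_{L:i+1}=I$, and $M_{i-1}^\top\Gamma_{i-1}M_{i-1}$ is a multiple of $e_2e_2^\top$ because $M_{i-1}e_1=0$. Hence, for some constant $\nu$,
\[
\dot M=-V(fe_1^\top+\Delta e_1e_2^\top)-\nu\Delta e_1e_2^\top,\qquad\dot x=-f-\Delta e_2 .
\]
From $\dot f=\dot Me_1+e_1e_2^\top\dot x$ and $\dot m=\tr\dot M$ we get
\[
\dot f=-Nf-\Delta e_1,\qquad\dot m=-(2f_1-f_2)-2\Delta,\qquad N=\begin{bmatrix}2&0\\2&2\end{bmatrix}.
\]
Put $g=f+\frac\Delta2(e_1-e_2)$, so that $Ng=Nf+\Delta e_1$. By continuity of the coefficients and $\dot\Delta=-2m\Delta$, there is a ball $\mathcal B$ of radius $r$ around $s_*$ on which $x_1,M_{12}\in[\frac12,2]$, $|m|\le\frac1{100}$, and
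\begin{equation}\label{eq:local}
\norm{\dot g+Ng}\le\frac{\norm g+\Delta}{100},\qquad
\Big|\dot m+2g_1-g_2+\frac\Delta2\Big|\le\frac{\norm g+\Delta}{100}.
\end{equation}

{\bf (iii) An invariant cone.} We have $g^\top Ng\ge\norm g^2$. So on $\mathcal B$, wherever $g\ne0$, the ratio $\chi=\norm g/\Delta$ satisfies
\[
\dot\chi\le-\chi+\frac{\chi+1}{100}+\frac{2\chi}{100}.
\]
This is negative at $\chi=\frac1{20}$. Thus the condition $\chi\le\frac1{20}$ persists while $s\in\mathcal B$. Under this condition, \eqref{eq:local} and (i) give
\begin{equation}\label{eq:mdot}
-\tfrac34\Delta\le\dot m\le-\tfrac14\Delta,\qquad\norm f\le\Delta,\qquad\norm{\dot s}\le K|\dot m| ,
\end{equation}
where $K$ depends only on $\mathcal B$ and the $\Gamma_i$.

{\bf (iv) Shooting.} Fix a small $m_0>0$, and let $\Delta_0$ range over $\mathcal I=[m_0^2/2,\,5m_0^2]$. Start from $X=\operatorname{diag}(1,\sqrt{\Delta_0})$, with $U_3,\dots,U_L$ as at $s_*$. Choose $U_2$ so that
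\[
M=\begin{bmatrix}-\Delta_0/2&1\\ \Delta_0/2&m_0+\Delta_0/2\end{bmatrix}.
\]
This is possible because $M$ equals $VU_2$ plus a matrix of size $O(\epsilon^2)$ that does not depend on $U_2$. Initially $g=0$, $m=m_0$ and $\Delta=\Delta_0$.

For small $m_0$ and $\epsilon$, we have $\norm{s(0)-s_*}<r/2$ and $Km_0<r/2$. By \eqref{eq:mdot}, the solution then exists and remains in $\mathcal B$ and in the cone for as long as $m>0$. During this time, \eqref{eq:polar} and \eqref{eq:mdot} give
\[
\tfrac d{dt}(\Delta-4m^2)\ge-2m\Delta+2m\Delta=0,\qquad
\tfrac d{dt}(\Delta-m^2)\le-2m\Delta+\tfrac32m\Delta\le0 .
\]
Let $\mathcal I_+$ be the set of $\Delta_0\in\mathcal I$ for which $\Delta>4m^2$ at some time before $m$ vanishes. Define $\mathcal I_-$ in the same way with $\Delta<m^2$. Both sets are open in $\mathcal I$, by continuous dependence on initial data. They are disjoint, since each inequality persists once it holds. Each contains an endpoint of $\mathcal I$. As $\mathcal I$ is connected, some $\Delta_0$ lies in neither.

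{\bf (v) The rotation.} For this $\Delta_0$, we have $m^2\le\Delta\le4m^2$ while $m>0$, and hence $-3m^2\le\dot m\le-m^2/4$. So $m$ stays positive forever, with $m\asymp t^{-1}$ and $\Delta\asymp t^{-2}$. By \eqref{eq:mdot}, $s$ converges. In particular $x\to x_\infty\ne0$, and $y=\sqrt\Delta/x_1\to0$. By \eqref{eq:polar}, $-\dot\theta\asymp t^{-1}$. Finally,
\[
\norm{MX}^2=\norm f^2+y^2\norm{Me_2}^2\asymp t^{-2},
\]
and $\norm{MXX^\top}=O(\Delta)=O(t^{-2})$ by \eqref{eq:MP}. This proves the lemma, and with it Thm.~\ref{thm:deep}.
\end{proof}

\section{One output and proof of Thm.~\ref{thm:scalar}}\label{app:scalar}
\begin{proof}
Each $B_i$ is a column vector, so $W_i=W_i(0)+B_iz_i$ for a row vector $z_i$ with $z_i(0)=0$. By \eqref{eq:fa}, $\dot z_1=R\Sigma$ and $\dot z_{i+1}=\dot z_iW_i^\top$. Integrating the second relation gives
\[
z_{i+1}=z_iW_i(0)^\top+\tfrac12\norm{z_i}^2B_i^\top .
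\]
These formulas express all the weights as polynomials in $z_1$, and they satisfy $dz_{i+1}=dz_i\,W_i^\top$ identically. Hence the polynomial $F(z_1)=\frac12\norm{W_L}^2-z_1\Phi^\top$ has gradient $-R$, and $\dot z_1=-\nabla F(z_1)\Sigma$. In the variable $z_1\Sigma^{-1/2}$, this is a gradient flow.

Since every $B_i$ is nonzero, $\norm{z_L}\ge c\norm{z_1}^2$ for large $\norm{z_1}$. So $F$ has bounded sublevel sets, and the trajectory is bounded. By \L ojasiewicz's theorem, a bounded gradient trajectory of a real analytic function converges to a critical point \cite[Theorem 2.2]{absil}. At that point $R=0$.
\end{proof}

\end{document}
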